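# Small singular values force an exact structure in bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral biclustering reads the number of clusters from the singular values of a 0/1 matrix. The usual justification is that a matrix near exact rank $s$ has small trailing singular values. We prove the converse. Suppose the squared singular values of an $(n,m)$-adjacency matrix after the $s$-th sum to $\tau=\varepsilon nm$. Then deleting a fraction $O(s\log(2s)\sqrt\varepsilon)$ of the rows and columns and flipping at most $2\tau$ entries leaves a 0/1 matrix of exact rank $O(s\log 2s)$. The deleted fraction is optimal up to the logarithm. Rank at most $s$ is reached at the price of a further factor $s^{s/2}$, and this exponent is asymptotically optimal. The proof uses a majority vote among linear mappings built from random representatives. For circulant matrices, the same argument proves the Littlewood conjecture modulo a prime.

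**Keywords:** bipartite graphs, biclustering, singular values, stability of low rank, Wiener norm

**MSC:** 15A18, 05C50, 62H30, 42A05

**Contents**

1. Introduction - From singular values back to the graph
2. Adjacency matrices and exact low rank
3. Voting algorithm
4. Conclusion

## 1 Introduction - From singular values back to the graph

**Spectral biclustering.** Weber [19] treats the clustering of a bipartite graph as a linear mapping. In his ideal case the $(n,m)$-adjacency matrix $A$ consists of $s$ overlapping bi-cliques and has rank exactly $s$, so every row is a linear combination of $s$ representative rows. His Lemma 2.7 shows that $\sigma_{s+1}\le d$ after at most $d$ errors per row and column. He therefore proposes to fix the number of clusters a priori, either from $\sigma_{s+1}$ or from the tail
$$\tau_s(A)=\sigma_{s+1}^2+\sigma_{s+2}^2+\cdots .$$

**The missing converse.** A user of this criterion argues in the opposite direction: the singular values are observed, and the exact structure is inferred. For $\sigma_{s+1}$ this inference is wrong. A random 0/1 matrix of order $n$ has $\sigma_1\approx n/2$ and $\sigma_2=O(\sqrt n)$, but it is far from every 0/1 matrix of small rank.

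For the tail the question is more delicate. A small tail provides a nearby real matrix of rank $s$. That matrix need not share a single entry with $A$, and rounding it destroys the rank.

**The result.** Let $\tau_s(A)=\varepsilon nm$ and $t\ge1$. We show that $A$ becomes a 0/1 matrix of rank less than $s+t$ after we delete a fraction
$$C\,s(1+\ln s)\;s^{s/(2t)}\sqrt\varepsilon \tag{1}$$
of its rows and columns and flip at most $2\tau_s(A)$ entries. Here $C$ is an absolute constant. Each row and column contains only a few of the flips, as in the error model of [19]. For $t=s$ the bound (1) is polynomial in $s$, and for $t\ge s\ln s$ it is almost linear.

**Earlier work.** Stability theorems of this type are known for Boolean functions, where the singular vectors are fixed characters. Friedgut, Kalai and Naor [6] treat almost linear functions. The closest result is that of Gopalan et al. [8] on functions on $\mathbb F_2^d$ with an almost sparse Fourier transform, that is, on matrices $f(x+y)$. It rests on the arithmetic of the Fourier coefficients of that group. Algorithms such as [4, 5] approximate a nearest low-rank matrix in Hamming distance, but do not bound this distance by singular values.

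From rank testing [13, 2] it is known that if random $(k,k)$-submatrices have rank about $\rho$, then changing a fraction $O(\rho/k)$ of the entries gives rank $O(\rho)$. We need a finer statement. Outside a few rows and columns, the fraction is only $O(\rho/k^2)$, and the corrected matrix is canonical.

Three known ideas enter the proof: pseudoskeleton approximation [9], self-correction by majority [3], and the fact that the nonzero singular values of an integer matrix have product at least 1, used for instance in [14].

**A by-product.** Littlewood conjectured that an exponential sum over a finite set $S\subset\mathbb Z$ has $L^1$-norm at least $c\log|S|$. This was proved in [11, 15]. The analogue for $S\subset\mathbb Z/p\mathbb Z$, also called the Littlewood–Gowers problem, is stronger. For sets of density about one half, the best earlier bounds we know of are $(\log p)^{1/3-o(1)}$ by Green and Konyagin [10] and $(\log p)^{1/2-o(1)}$ by Sanders [17]. Konyagin and Shkredov [12] reached the conjectured order for very small sets. Applied to a circulant matrix, our lemmas give $c\log|S|$ for all $|S|\le p/2$.

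**Outline of this paper.** The central step is Lemma 2.3, and the main result is Theorem 2.6. Section 2.2.2 shows that (1) is nearly optimal. Section 2.3 treats graphs with symmetry, including the Littlewood bound in Theorem 2.10. Section 3 turns the central step into a short program.

## 2 Adjacency matrices and exact low rank

Indices are written in MatLab style. By the Eckart–Young theorem,
$$\tau_s(A)=\min_{\operatorname{rank}M\le s}\|A-M\|_F^2 , \tag{2}$$
and we write $A_s$ for a minimizer. In particular, passing to a submatrix does not increase $\tau_s$. *Deleting a fraction $\beta$* means deleting at most $\beta n$ rows and at most $\beta m$ columns.

### 2.1 The rank of a random submatrix

Let $I$ be a list of $k$ row indices and $J$ a list of $k$ column indices, all independent and uniformly distributed. Repetitions are allowed. We put
$$\rho_k=\mathbb E\operatorname{rank}A(I,J).$$

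One elementary fact will be used twice. For every matrix $U$ with $n$ rows,
$$\mathbb E\big[\text{fraction of rows of $U$ outside the row space of }U(I,:)\big]\le \frac1k\,\mathbb E\operatorname{rank}U(I,:). \tag{3}$$
Indeed, the probability that the $j$-th random row lies outside the span of its predecessors is nonincreasing in $j$. The first $k$ of these probabilities add up to the expected rank, and the left side of (3) is the next one.

#### 2.1.1 Singular values bound the rank of a sample

**Lemma 2.1** *Let $s,u\ge1$ be integers and let $Q$ be a 0/1 matrix of rank at least $s+u$. Then*
$$\tau_s(Q)\ge u\,e^{-2}s^{-s/u}. \tag{4}$$
*Consequently, with $\ell=s(1+\ln s)$, every 0/1 matrix $A$ with $\tau_s(A)=\varepsilon nm$ satisfies*
$$\rho_k\le \ell+21k^2\varepsilon . \tag{5}$$

**Proof:** Choose a nonsingular submatrix $Q'$ of order $s+u$. Its determinant is a nonzero integer. Its $s$ largest squared singular values have sum at most $(s+u)^2$, and the other $u$ have sum at most $\tau_s(Q)$. The inequality of arithmetic and geometric means gives
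$$1\le(\det Q')^2\le\Big(\frac{(s+u)^2}{s}\Big)^{s}\Big(\frac{\tau_s(Q)}u\Big)^u\le s^se^{2u}\Big(\frac{\tau_s(Q)}u\Big)^u ,$$
which is (4).

If $u>s\ln s$, then (4) yields $u\le e^3\tau_s(Q)$. Hence $\operatorname{rank}Q\le\ell+21\tau_s(Q)$ for every 0/1 matrix $Q$. Now (5) follows from
$$\mathbb E\,\tau_s(A(I,J))\le\mathbb E\,\|(A-A_s)(I,J)\|_F^2=\frac{k^2\tau_s(A)}{nm}. \tag{6}$$
□

The next bound uses all singular values at once and needs no bound on the entries.

**Lemma 2.2** *Every integer $(n,m)$-matrix $A$ satisfies*
$$\rho_k\le L_k:=\sum_i\log_2\Big(1+\frac{k^2\sigma_i^2}{nm}\Big).$$

**Proof:** Let $Q=A(I,J)$ have rank $r$. The product of its squared nonzero singular values is the sum of the squares of its minors of order $r$, so it is at least 1. Since $1+\sigma^2\ge2\sigma$, we get $\det(\mathrm{Id}+QQ^T)\ge2^r$.

Put $U=A(I,:)$. Then $\mathbb E_J\,QQ^T=\frac kmUU^T$ and $\mathbb E_I\,U^TU=\frac knA^TA$. The function $\log\det$ is concave on positive definite matrices, so two applications of Jensen's inequality give
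$$\begin{aligned}
\rho_k&\le\mathbb E_I\log_2\det\big(\mathrm{Id}+\tfrac kmUU^T\big)\\
&=\mathbb E_I\log_2\det\big(\mathrm{Id}+\tfrac kmU^TU\big)\\
&\le\log_2\det\big(\mathrm{Id}+\tfrac{k^2}{nm}A^TA\big).
\end{aligned}$$
□

#### 2.1.2 A majority vote among linear mappings

**Random representatives.** We regard the rows $I$ and the columns $J$ as representatives and predict all of $A$ from them by
$$M_{IJ}=A(:,J)\,A(I,J)^+A(I,:),$$
where $^+$ denotes the pseudoinverse. The rank of $M_{IJ}$ is at most that of $A(I,J)$. If $A(x,J)=\lambda A(I,J)$ for a row vector $\lambda$ and $A(I,y)=A(I,J)\mu$ for a column vector $\mu$, then
$$M_{IJ}(x,y)=\lambda A(I,J)\mu=\lambda A(I,y)=A(x,J)\mu . \tag{7}$$

Different representatives give different predictions, and we take the majority in each entry. An entrywise majority of low-rank matrices usually has high rank. Here it does not, because each vote agrees with the majority on a whole submatrix.

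**Lemma 2.3** *Let $A$ be a rational $(n,m)$-matrix, $k\ge1$ and $0<\theta\le1/32$. After deleting a fraction $4\rho_k/(\theta k)$, there is a rational matrix $G$ on the remaining rows $X_0$ and columns $Y_0$ with the following properties.*

1. *$\operatorname{rank}G\le\frac43\rho_k$.*
2. *$G$ differs from $A(X_0,Y_0)$ in at most $5\theta m/k$ entries of each row, in at most $5\theta n/k$ entries of each column, and in at most $20\rho_k\,nm/k^2$ entries altogether.*
3. *Suppose that a group acts transitively on the rows and on the columns, with $A(gx,gy)=A(x,y)$, and that $4\rho_k\le\theta k$. Then nothing is deleted, and $G(gx,gy)=G(x,y)$.*

**Proof:** Let $(I',J')$ be an independent copy of $(I,J)$, and write $II'$ and $JJ'$ for the concatenated lists.

- A row $x$ *passes* if $A(x,JJ')$ lies in the row space of $A(I,JJ')$ and also in that of $A(I',JJ')$.
- A column $y$ *passes* if $A(II',y)$ lies in the column space of $A(II',J)$ and also in that of $A(II',J')$.

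Otherwise the row or column *fails*. Let $\phi(x)$ and $\psi(y)$ be the probabilities of failure. We have $\mathbb E\operatorname{rank}A(I,JJ')\le2\rho_k$. By (3), applied with $J,J'$ fixed, the mean of $\phi$ is therefore at most $4\rho_k/k$. The same holds for $\psi$. Put
$$X_0=\{x:\phi(x)\le\theta\},\qquad Y_0=\{y:\psi(y)\le\theta\}.$$
Markov's inequality gives the bound on the deleted fraction.

*Two votes agree.* Suppose that $x$ and $y$ pass. Choose $\lambda$ and $\mu$ with
$$A(x,JJ')=\lambda A(I,JJ'),\qquad A(II',y)=A(II',J')\mu .$$
Equation (7) applies to both $(I,J)$ and $(I',J')$, and gives
$$M_{IJ}(x,y)=\lambda A(I,y)=\lambda A(I,J')\mu=A(x,J')\mu=M_{I'J'}(x,y). \tag{8}$$

*Definition of $G$.* Call a row or column *reliable* for $(I,J)$ if its conditional probability of failure, given $(I,J)$, is less than $1/4$. By Markov's inequality,
$$\text{each member of $X_0$ or $Y_0$ is unreliable with probability at most }4\theta\le\tfrac18. \tag{9}$$
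Fix $(I,J)$ for which $x$ and $y$ are both reliable. By (8), the random number $M_{I'J'}(x,y)$ then takes the value $M_{IJ}(x,y)$ with probability greater than $1/2$.

By (9), such a pair $(I,J)$ exists for every $x\in X_0$ and $y\in Y_0$. So $M_{I'J'}(x,y)$ has a value of probability greater than $1/2$. This value is unique and rational, and we call it $G(x,y)$. For every $(I,J)$ we have shown that
$$G(x,y)=M_{IJ}(x,y)\quad\text{whenever $x\in X_0$ and $y\in Y_0$ are reliable for }(I,J). \tag{10}$$

*The rank.* Fix a nonsingular submatrix of $G$ of order $r=\operatorname{rank}G$. Remove its rows and columns that are unreliable for $(I,J)$. Each removal lowers the rank by at most 1, and by (10) what remains is a submatrix of $M_{IJ}$. Taking expectations and using (9), we obtain
$$r\le\rho_k+\frac r8+\frac r8 .$$
This proves the first assertion.

*The errors.* Fix $x\in X_0$. Let $W=\{y\in Y_0:A(x,y)\ne G(x,y)\}$ and $w=|W|/m$. By (9) and Markov's inequality, with probability at least $1-\frac18-\frac14>\frac12$ the row $x$ and at least half of $W$ are reliable for $(I,J)$.

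Fix such a pair $(I,J)$. We claim that $x$ fails if $J'$ contains a reliable $y\in W$. Since $y$ is reliable, it passes for some choice of $(I',J')$, so $A(I,y)$ lies in the column space of $A(I,J)$. If $x$ passed, we could write $A(x,JJ')=\lambda A(I,JJ')$. Then (7) and (10) would give
$$A(x,y)=\lambda A(I,y)=M_{IJ}(x,y)=G(x,y),$$
contrary to $y\in W$. This proves the claim.

As $J'$ is independent of $(I,J)$, it follows that
$$\phi(x)\ge\tfrac12\big(1-(1-w/2)^k\big)\ge\tfrac12\big(1-e^{-kw/2}\big).$$
Using $\phi(x)\le1/32$, we conclude that
$$w\le-\frac2k\ln\big(1-2\phi(x)\big)\le\frac{5\phi(x)}k .$$
This gives the bound for each row, and summing over $x$ gives the total. The argument for columns is symmetric.

*Symmetry.* The group preserves the distribution of $(I,J,I',J')$. Hence $\phi$ and $\psi$ are constant, and both are at most $4\rho_k/k\le\theta$. So nothing is deleted. Since $M_{gI,gJ}(gx,gy)=M_{IJ}(x,y)$, the majority value is invariant. □

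The lemma has an easy converse. If deleting a fraction $\beta$ and changing $\omega nm$ entries leaves rank $r$, then $\rho_k\le2\beta k+\omega k^2+r$. Lemma 2.3 makes all three terms $O(\rho_k)$ when $\theta=1/32$, so it characterizes $\rho_k$ up to an absolute factor.

**Corollary 2.4** *Let $A$ be an integer matrix and $k\ge1$. After deleting a fraction $128L_k/k$ and changing at most $20L_k\,nm/k^2$ entries, $A$ has rank at most $\frac43L_k$.*

**Proof:** Combine Lemmas 2.2 and 2.3 with $\theta=1/32$. □

### 2.2 Adjacency matrix with a small tail

#### 2.2.1 The converse theorem

The matrix $G$ may have entries other than 0 and 1. A standard observation removes them; compare [7].

**Lemma 2.5** *Let $q,\omega>0$. An $(n,m)$-matrix of rank at most $q$ with at most $\omega nm$ nonzero entries becomes zero after deleting a fraction $\sqrt{q\omega}$.*

**Proof:** Delete the rows with more than $m\sqrt{\omega/q}$ nonzero entries. There are at most $n\sqrt{q\omega}$ of them. Among the other rows choose a basis of their span, and delete all columns in which a basis row is nonzero. There are at most $m\sqrt{q\omega}$ such columns. □

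**Theorem 2.6** *There is an absolute constant $C$ with the following property. Let $A$ be an $(n,m)$-matrix with entries 0 and 1, let $s,t\ge1$ be integers, and write $\tau_s(A)=\varepsilon nm$. Then one can delete a fraction*
$$\beta=C\,s(1+\ln s)\,s^{s/(2t)}\sqrt\varepsilon$$
*and flip at most $2\tau_s(A)$ of the remaining entries so that the resulting 0/1 matrix has rank less than $s+t$. No row contains more than $m\sqrt{\varepsilon/s}$ flips, and no column contains more than $n\sqrt{\varepsilon/s}$.*

**Proof:** Write $\tau=\tau_s(A)$ and $\ell=s(1+\ln s)$. We have $\varepsilon\le1$, and we may assume $\varepsilon>0$. All implied constants are absolute.

*Step 1: the vote.* Put $k=\lceil\sqrt{\ell/\varepsilon}\,\rceil$, so that $\ell\le k^2\varepsilon\le4\ell$. By (5), $\rho_k\le85\ell$. Apply Lemma 2.3 with $\theta=1/54$. It deletes a fraction $O(\sqrt{\ell\varepsilon})$ and yields a matrix $G$ of rank $r\le114\ell$, which differs from $A$ in at most $1700\,\varepsilon nm$ entries. Since $5\theta/k\le\sqrt{\varepsilon/s}$, the asserted bounds for each row and column hold.

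*Step 2: entries 0 and 1.* Define $F(x,y)=G(x,y)^2-G(x,y)$ on $X_0\times Y_0$, and $F=0$ elsewhere. An entrywise square of a matrix of rank $r$ has rank at most $r^2$. Moreover, $F$ vanishes wherever $G=A$. So Lemma 2.5 applies to $F$ with
$$q=2(114\ell)^2,\qquad\omega=1700\,\varepsilon .$$
After deleting a further fraction $O(\ell\sqrt\varepsilon)$, the remaining part $B$ of $G$ is a 0/1 matrix.

*Step 3: the number of flips.* On the remaining rows and columns put $E=A-B$. Its entries are $0,\pm1$, so $\|E\|_F^2$ counts the flips. The squared spectral norm is at most the product of the largest absolute row sum and the largest absolute column sum. Thus
$$\|E\|_2^2\le\frac{25\theta^2nm}{k^2}\le\frac{25\theta^2\tau}{\ell}.$$
On the same rows and columns, $E-(A_s-B)=A-A_s$, and $A_s-B$ has rank at most $s+r$. Hence $\tau_{s+r}(E)\le\tau$ by (2). Since $s+r\le115\ell$,
$$\|E\|_F^2\le\tau_{s+r}(E)+(s+r)\|E\|_2^2\le(1+2875\,\theta^2)\,\tau\le2\tau . \tag{11}$$

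*Step 4: lowering the rank by deletions.* Extend $B$ by zeros to an $(n,m)$-matrix. Compare it with the matrix obtained from $A_s$ by setting the deleted rows and columns to zero. This gives
$$\tau_s(B)\le(\sqrt\tau+\sqrt{2\tau})^2\le6\tau .$$
Put $\kappa=e^{-2}s^{-s/t}$ and $h=\lfloor\sqrt{\kappa/(24\varepsilon)}\rfloor$. If $h=0$, then $\beta\ge1$ for $C\ge14$, and there is nothing to prove.

Otherwise draw lists $I,J$ of length $h$. By (6), (3) and Markov's inequality, each of the following events has probability at least $3/4$:

- $\tau_s(B(I,J))<\kappa$.
- At most a fraction $4r/h$ of the rows of $B$ lie outside the row space of $B(I,:)$.
- At most a fraction $4r/h$ of the columns of $B$ lie outside the column space of $B(:,J)$.

Fix $I,J$ for which all three hold. By (4) with $u=t$, the rank of $B(I,J)$ is less than $s+t$.

Let $X$ and $Y$ be the sets of rows and columns inside the two spaces. There are matrices $\Lambda$ and $\Gamma$ with $B(X,:)=\Lambda B(I,:)$ and $B(:,Y)=B(:,J)\Gamma$. Therefore
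$$B(X,Y)=\Lambda\,B(I,J)\,\Gamma$$
has rank less than $s+t$. We also delete the rows outside $X$ and the columns outside $Y$. This costs a fraction $4r/h=O(\ell s^{s/(2t)}\sqrt\varepsilon)$ and creates no new flips. □

For $0<\eta\le1$, the choice $\theta=\sqrt\eta/54$ in (11) reduces the number of flips to $(1+\eta)\tau_s(A)$, with $C$ replaced by $C/\sqrt\eta$.

**Bi-cliques.** By Sudakov and Tomon [18], the edges of a bipartite graph of rank $r$ can be partitioned into $2^{O(\sqrt r)}$ bi-cliques, which may share vertices. So Theorem 2.6 with $t=s$ produces $2^{O(\sqrt s)}$ overlapping bi-cliques. One cannot ask for exactly $s$ of them, since already for $\varepsilon=0$ the least number of such bi-cliques can exceed the rank [16].

#### 2.2.2 Singular values of $A$ and the number of clusters

Theorem 2.6 has two regimes. A polynomially small tail certifies exact rank less than $2s$. To certify rank at most $s$, the theorem asks for $\varepsilon$ of order about $s^{-s}$. Neither requirement is an artefact of the proof.

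**Example 2.7** *For large $s$, a deleted fraction $s\sqrt\varepsilon/8$ can be necessary, even if rank $s^2/40$ is allowed.*

Index the rows and columns by the $N=\binom s2$ pairs in $\{1,\dots,s\}$, and let $A(x,y)=1$ if $x\cap y\ne\emptyset$. The matrix $M(x,y)=|x\cap y|$ has rank at most $s$, and $M-A=\mathrm{Id}$. Hence $\tau_s(A)\le N$ and $\sqrt\varepsilon\le N^{-1/2}\le2/s$.

Delete a fraction $1/4$ and flip at most $2N$ entries, obtaining $B$. Then $v\ge N/2$ indices survive both as rows and as columns. On these indices, $M-B$ has a nonzero diagonal and at most $2N$ other nonzero entries. By Turán's theorem it has a diagonal principal submatrix of order at least $v^2/(v+4N)\ge N/18$. Thus
$$\operatorname{rank}B\ge N/18-s>s^2/40$$
for large $s$. So the deleted fraction must exceed $1/4\ge s\sqrt\varepsilon/8$.

**Example 2.8** *If $s\to\infty$ and $t=s^{o(1)}$, a deleted fraction $s^{(1-o(1))s/(2t)}\sqrt\varepsilon$ can be necessary.*

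Alon and Vu [1] construct nonsingular 0/1 matrices $H$ of order $b$ whose inverse has an entry of size $b^{(1/2-o(1))b}$. Take $b=\lfloor s/t\rfloor+1$. Let $A$ be block diagonal of order $s+t$, with $t$ blocks $H$ and an identity block. Then
$$\tau_s(A)\le t\,b^{-(1-o(1))b}=s^{-(1-o(1))s/t}.$$
This is eventually less than $1/2$, so no flip is allowed. Since $A$ is nonsingular, a row or column must be deleted. The deleted fraction is therefore at least $1/(s+t)=\sqrt{\varepsilon/\tau_s(A)}$.

Padding either example with equally many zero rows and columns scales the deleted fraction and $\sqrt\varepsilon$ by the same factor. Both lower bounds thus persist for arbitrarily small $\varepsilon$, and the square root in (1) is optimal as well.

### 2.3 Graphs with symmetry need no deletions

**Corollary 2.9** *There is an absolute constant $c>0$ with the following property. Let the 0/1 matrix $A$ be invariant under a group that acts transitively on its rows and on its columns. Put $\ell=s(1+\ln s)$ and suppose $\tau_s(A)\le c\,nm/\ell^2$. Then $A$ differs in at most $2\tau_s(A)$ entries from an invariant 0/1 matrix of rank at most $114\ell$.*

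**Proof:** We follow Steps 1 to 3 above. For small $c$ we have $4\rho_k\le\theta k$. So Step 1 deletes nothing, and $G$ and $F$ are invariant.

Suppose $F\ne0$. By transitivity, every column of $F$ is nonzero, and every row has at most $\omega m$ nonzero entries. The supports of a basis chosen among the rows cover all columns, so $q\omega\ge1$. This is false for small $c$. Hence $G$ is a 0/1 matrix, and Step 3 applies. □

The matrix of Example 2.7 has such a symmetry group, so the hypothesis is optimal up to the logarithms.

For $A(x,y)=f(x-y)$ on a finite abelian group, $\varepsilon$ is the Fourier weight of $f$ outside its $s$ largest coefficients, and the rank is the number of nonzero coefficients. Corollary 2.9 therefore extends the stability theorem of [8] to every finite abelian group, with sparsity $O(s\log2s)$ in place of $s$ and with constants independent of the group.

**Cyclic graphs of prime order.** For a group of prime order, the only invariant rational matrices of small rank are the constant ones. Lemma 2.3 then forces the singular values to decay slowly on every scale.

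**Theorem 2.10** *Let $p$ be prime and let $S\subset\mathbb Z/p\mathbb Z$ with $1\le|S|\le p/2$. Put*
$$a_j=\frac1p\Big|\sum_{z\in S}e^{2\pi ijz/p}\Big|,\qquad j=0,\dots,p-1 .$$
*Then*
$$\sum_j\ln(1+u^2a_j^2)\ge\frac u{370}\qquad\text{for all real $u$ with }\ \frac p{|S|}\le u\le p, \tag{12}$$
*and*
$$\sum_ja_j\ge\frac{\ln|S|}{1200}. \tag{13}$$

**Proof:** Let $A(x,y)=1$ if $x-y\in S$, and $A(x,y)=0$ otherwise. This circulant matrix has the singular values $pa_j$. Given $u$, put $k=\lfloor u\rfloor$, so that $p/(2|S|)\le u/2\le k\le p$. We claim that $\rho_k>k/128$.

Suppose not. Lemma 2.3 with $\theta=1/32$ then yields a rational circulant matrix $G(x,y)=g(x-y)$ of rank at most $p/96<p-1$. Its eigenvalues are the values of the polynomial
$$P(\zeta)=\sum_{z=0}^{p-1}g(z)\zeta^z$$
at the $p$-th roots of unity. At least two of them vanish, so $P$ vanishes at a primitive $p$-th root of unity. Since $1+\zeta+\dots+\zeta^{p-1}$ is irreducible over $\mathbb Q$, it divides $P$. Hence $g$ is constant.

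A constant differs from the indicator of $S$ in at least $|S|$ places, because $|S|\le p/2$. But Lemma 2.3 allows at most $5p/(32k)\le5|S|/16$ differences in a row. This contradiction proves the claim.

Lemma 2.2 now gives
$$\sum_j\ln(1+u^2a_j^2)\ge\rho_k\ln2\ge\frac{u\ln2}{256}\ge\frac u{370},$$
which is (12). Finally, $\int_0^\infty\ln(1+u^2a^2)\,u^{-2}\,du=\pi a$ for $a\ge0$. Therefore
$$\pi\sum_ja_j\ge\int_{p/|S|}^p\frac{du}{370\,u}=\frac{\ln|S|}{370},$$
and (13) follows. □

An arithmetic progression shows that (13) has the right order. For a fixed $S\subset\mathbb Z$ and $p\to\infty$, the left side of (13) is a Riemann sum for the $L^1$-norm of the exponential sum. So (13) also contains Littlewood's original conjecture [11, 15].

## 3 Voting algorithm

The matrix $G$ of Lemma 2.3 can be computed by repeating the random experiment. The routine below returns the retained rows `R`, the retained columns `C`, and the matrix $G$ on them. It is written in MatLab style, assumes exact arithmetic, and has not been tested numerically.

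```
function [G,R,C]=voterank(A,k,theta,Votes)
    [n,m]=size(A); phi=zeros(n,1); psi=zeros(m,1);
    for v=1:Votes
        I=randi(n,1,k); I2=randi(n,1,k);
        J=randi(m,1,k); J2=randi(m,1,k);

        % count the failures of rows and columns
        U=A(:,[J J2]); V=transpose(A([I I2],:));
        phi=phi+(outside(U,I) | outside(U,I2));
        psi=psi+(outside(V,J) | outside(V,J2));

        % one vote
        M(:,:,v)=A(:,J)*pinv(A(I,J))*A(I,:);
    end;
    R=find(phi<=theta*Votes/2); C=find(psi<=theta*Votes/2);
    G=median(M(R,C,:),3);

function b=outside(U,I)
    b=any(U*null(U(I,:))~=0,2);
```

By (9) and (10), each vote is correct at a given entry of $X_0\times Y_0$ with probability at least $3/4$. By Hoeffding's inequality, $O(\theta^{-2}\log(2nm))$ votes suffice to ensure, with high probability, that all these medians are correct and that all failure frequencies are within $\theta/4$ of $\phi$ and $\psi$.

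In that event the retained rows and columns lie in $X_0$ and $Y_0$, and every deleted one has failure probability at least $\theta/4$. So the first two assertions of Lemma 2.3 hold, with the deleted fraction multiplied by 4. The running time is polynomial in $n$, $m$, $k$ and $1/\theta$.

## 4 Conclusion

We have shown what the Frobenius criterion for the number of bi-clusters certifies about an arbitrary bipartite graph.

- A small tail forces exact low rank after a few deletions and at most $2\tau_s(A)$ flips. No model for the graph is assumed.
- A polynomially small tail certifies rank less than $2s$. Certifying rank at most $s$ can require a tail as small as $s^{-(1-o(1))s}nm$.
- The construction respects all symmetries of the graph. For cyclic graphs of prime order, this gives the sharp order in the Littlewood problem modulo a prime.

We do not know whether the factor $1+\ln s$ in Theorem 2.6 can be removed. Also, deletions are counted in rows and columns, so in a very sparse graph they may remove many of the edges. A version measured against the number of edges is left open.
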